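# Ekeland's Variational Principle for Tame Variable Ordering Structures and the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether tameness of the data, the usual source of the Kurdyka–Łojasiewicz inequality, also yields Ekeland's principle for nondominated solutions. We study the existence form of the principle for bounded continuous objectives with values in $\mathbb R^m$. The convex ordering cones are assumed to share an interior direction, uniformly on bounded sets. The principle forces the ordering to be acyclic. For orderings by the gradient half-spaces of a quasiconvex utility, under suitable regularity assumptions, we show that it is equivalent to the Kurdyka–Łojasiewicz inequality. For half-space-valued orderings definable in an o-minimal structure, acyclicity is sufficient on every complete metric space. For general definable cones, acyclicity is sufficient if the decision set and the objective are definable too. The restriction on the objective cannot be dropped: for $m\ge7$, we construct an acyclic semialgebraic ordering by pointed polyhedral cones for which the principle fails on the real line.

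**Keywords.** Vector optimization, Variable ordering structures, Ekeland's variational principle, Kurdyka–Łojasiewicz inequality, O-minimal structures.

**Mathematics subject classifications:** 90C29, 49J53, 03C64, 14P10.

## 1 Introduction

Ekeland's variational principle [2] replaces compactness by completeness: a problem that may have no solution acquires one after a small Lipschitz perturbation. In vector optimization with a variable ordering structure [3, 4], each outcome $y$ has its own cone $C(y)$, and $y$ dominates $z$ if
$$y\prec z\ :\Longleftrightarrow\ z\in y+\operatorname{int}C(y).$$
This relation need not be transitive. The principle of Bao, Mordukhovich and Soubeyran [5] restores transitivity by a monotonicity assumption. The principles for nondominated solutions in [6, 8] give their main conclusion in scalarized form. See [7] for a survey and for extensions to general domination structures. Soleimani and Tammer [1, Theorem 5.6] state a principle in vector form that imposes no relation between the cones at different points. That statement is false if the ordering has cycles (Example 2.1).

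We use the following assumptions.

**(A1)** $Y=\mathbb R^m$ with $m\ge2$, and $k^0\in Y\setminus\{0\}$. Each $C(y)\ne Y$ is a closed convex cone, and $k^0\in\operatorname{int}\bigcap_{y\in S}C(y)$ for every nonempty bounded $S\subset Y$.

**(A2)** $(X,d)$ is a nonempty complete metric space, and $f:X\to Y$ is continuous and bounded.

**(A3)** $C$ is *acyclic*: there is no cycle $y_0\prec y_1\prec\dots\prec y_n=y_0$.

We call $x_\varepsilon\in X$ an *$\varepsilon$-Ekeland point* if, for all $x\in X$,
$$f(x)+\varepsilon k^0\notin f(x_\varepsilon)-\operatorname{int}C(f(x)),\tag{1}$$
$$f(x)+\sqrt\varepsilon\,d(x,x_\varepsilon)k^0\notin f(x_\varepsilon)-\operatorname{int}C(f(x)).\tag{2}$$
These are the first and third conclusions of [1, Corollary 5.7]. We say that $C$ has the *Ekeland property* if such points exist for every $\varepsilon>0$ and every problem satisfying (A2).

Acyclicity is necessary for this property, and it gives exact weakly nondominated solutions on compact spaces. Without compactness there is a second obstruction, which for half-spaces turns out to be the failure of a Kurdyka–Łojasiewicz (KŁ) inequality. By Kurdyka's theorem [10], functions definable in an o-minimal structure satisfy this inequality. This suggests the question: *does every acyclic definable ordering have the Ekeland property?* Under (A1), we prove the following.

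- For orderings generated by a quasiconvex utility satisfying (A4) below, the Ekeland property is equivalent to the KŁ inequality (Theorem 4.2).
- For half-space-valued orderings the answer is yes, in every dimension and without continuity of $C$ (Theorem 4.5). No definable utility is assumed to exist.
- For general cones, Ekeland points exist if the decision set and the objective are also definable (Theorem 5.1).
- For pointed cones the answer is no when $m\ge7$. It fails even for the Pareto cone enlarged by one semialgebraic ray (Theorem 6.2).

To our knowledge, the earlier principles do not derive (2) from acyclicity. The cyclic antimonotonicity used for equilibrium problems in [20] is a cardinal condition, equivalent to the existence of a potential, whereas (A3) is purely ordinal.

Sections 2 and 3 reduce the problem to sums along chains. Section 4 treats half-spaces, Section 5 treats definable problems, and Section 6 contains the counterexample. Section 7 gives two applications.

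## 2 Preliminaries

Let (A1) hold, and let $\xi(z,y)=\inf\{t\mid z\in tk^0-C(y)\}$ be the scalarization functional of Chen and Yang [9]. The *margin* of $y$ over $z$ is
$$\tau(y,z):=-\xi(y-z,y)=\max\{t\in\mathbb R\mid z-y-tk^0\in C(y)\}.$$
We have $y\prec z$ if and only if $\tau(y,z)>0$. Moreover, $\tau(y,y+v)$ is positively homogeneous in $v$, and $\tau(y,z+tk^0)=\tau(y,z)+t$. For bounded $S$, all cones $C(y)$ with $y\in S$ contain a fixed ball about $k^0$. Hence there is $L$ with
$$|\tau(y,z)-\tau(y,z')|\le L|z-z'|\qquad(y\in S,\ z,z'\in Y).\tag{3}$$
Conditions (1) and (2) together read
$$\tau(f(x),f(x_\varepsilon))\le\min\{\varepsilon,\sqrt\varepsilon\,d(x,x_\varepsilon)\}\qquad(x\in X).$$
A point $\bar x$ is weakly nondominated if $\tau(f(x),f(\bar x))\le0$ for all $x$. If $\tau(f(x),f(\bar x))<\varepsilon$ for all $x$, then $\bar x$ is $\varepsilon k^0$-nondominated in the sense of [1]. A *chain* is a finite sequence $y_0\prec\dots\prec y_n$, and its *total margin* is $\sum_j\tau(y_j,y_{j+1})$.

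**Example 2.1.** On $\mathbb R^2$, let $k^0=(0,1)$ and
$$C(u,h)=\{(v,w)\mid w\ge|v|+\tfrac32uv\},\qquad B(u,h)=\{(v,w)\mid w\ge\tfrac{11}{10}|v|+\tfrac32uv\}.$$
Let $X$ consist of two points at distance $1/2$, with values $(\pm1,0)$, and let $\varepsilon=2$. Each value has margin $1$ over the other for $C$, and margin $4/5$ for $B$. Both points are $\varepsilon k^0$-nondominated, and all hypotheses of [1, Theorem 5.6] hold. Since $4/5>\sqrt2/2$, neither point satisfies (2), for $C$ or for $B$. The proof in [1] applies the scalar principle to each functional $\xi(\cdot,f(x))$, but the resulting point depends on $x$.

**Remark 2.2.** The remaining conclusion in [1, Corollary 5.7] places $x_\varepsilon$ within $\sqrt\varepsilon$ of any given $\varepsilon k^0$-nondominated solution. We omit it from the Ekeland property because it forces transitivity. Indeed, suppose that $y_0\prec y_1\prec y_2$ with margins $t_0,t_1$, but $y_0\not\prec y_2$. Choose $\varepsilon\in(t_1,t_0+t_1)$ and reals $x_0<x_1<x_2$ with $\sqrt\varepsilon(x_{i+1}-x_i)<t_i$ and $x_2-x_0>\sqrt\varepsilon$. For $f(x_i)=y_i$, the point $x_2$ is $\varepsilon k^0$-nondominated, and (2) fails at $x_1$ and $x_2$. A valid form of localization is given in Theorem 3.2.

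We fix an o-minimal expansion of the real field. The basic example is the class of semialgebraic sets. The map $C$ is *definable* if its graph is, and then $\tau$ is definable. We use definable choice and the following standard facts; see [14].

**(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function on $(t_0,\infty)$ is eventually $C^1$, and its derivative tends to $0$.

**(O2)** Let $r\in\mathbb N$. A definable map on $\mathbb R^m$ is $C^r$ outside a closed definable set of dimension less than $m$. Every closed definable set is the zero set of a nonnegative definable $C^r$ function.

**(O3)** For a definable map on $A$, the points whose fibres have dimension at least $j$ form a definable set of dimension at most $\dim A-j$.

**(O4)** In a definable family of subsets of a fixed ball, the members of dimension at most one are finite unions of points and $C^1$ arcs, and their lengths are uniformly bounded. This follows from cell decomposition, uniform finiteness and the Cauchy–Crofton formula.

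## 3 Properties of Chains

The first assertion of the next lemma is Bergstrom's theorem [17].

**Lemma 3.1.** *Let (A1)–(A3) hold. If $X$ is compact, there is a weakly nondominated solution. In general, there is an $\varepsilon k^0$-nondominated solution for every $\varepsilon>0$.*

*Proof.* If the first assertion fails, the open sets $\{x'\mid f(x)\prec f(x')\}$, $x\in X$, cover $X$. A finite subcover yields a cycle.

If the second fails, there are $y_j\in f(X)$ with $\tau(y_{j+1},y_j)\ge\varepsilon$. Choose $i<j$ with $L|y_i-y_j|<\varepsilon$. By (3), $y_{i+1}\prec y_j$. Together with $y_j\prec\dots\prec y_{i+1}$, this gives a cycle. ∎

The following criterion uses the usual iteration with almost maximal steps; compare [18].

**Theorem 3.2.** *Under (A1), $C$ has the Ekeland property if and only if*
$$\sum_{j}\tau(y_{j+1},y_j)<\infty\quad\text{for every bounded sequence }y_0\succ y_1\succ\cdots.\tag{4}$$
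*Moreover:*

1. *If (4) fails, there is a bounded continuous $f:\mathbb R\to Y$ for which no point satisfies (2), for any $\varepsilon\in(0,1)$.*
2. *If (A2) holds and all chains in $f(X)$ ending at $f(\bar x)$ have total margin at most $\varepsilon$, there is an $\varepsilon$-Ekeland point with $d(\bar x,x_\varepsilon)\le\sqrt\varepsilon$.*

*Proof.* Assume (4) and (A2). Put
$$N(x)=\{x'\in X\mid\tau(f(x'),f(x))>\min\{\varepsilon,\sqrt\varepsilon\,d(x',x)\}\}.$$
We need a point with $N(x)=\emptyset$. Start at any $x_0$. While $N(x_j)\neq\emptyset$, choose $x_{j+1}\in N(x_j)$ such that $t_j=\tau(f(x_{j+1}),f(x_j))$ is at least half the supremum of these margins over $N(x_j)$.

Suppose that the process does not stop. Then $\sum t_j<\infty$, so eventually $t_j\le\varepsilon$ and $\sqrt\varepsilon\,d(x_j,x_{j+1})<t_j$. Hence $x_j$ converges to some $x_\varepsilon$. If $x'\in N(x_\varepsilon)$, then by (3) we have $x'\in N(x_j)$ for large $j$, with margin bounded away from zero. This contradicts $t_j\to0$. Thus $N(x_\varepsilon)=\emptyset$.

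In the situation of assertion 2, start at $\bar x$. Then $\sum t_j\le\varepsilon$, so the same argument applies and gives the distance bound.

Now let $(y_j)$ violate (4). Put $t_j=\tau(y_{j+1},y_j)$, $x_0=0$ and $x_{j+1}=x_j+t_j$, so that $x_j\to\infty$. Let $D$ be the diameter of $\{y_j\}$ and take $L$ from (3). Then $t_j\le LD$. Define an even function by
$$f(x_j+\vartheta t_j)=(1-\vartheta)y_j+\vartheta y_{j+1}+2LD\min\{\vartheta,1-\vartheta\}k^0,\qquad0\le\vartheta\le1.$$
It is continuous and bounded. The node $x_{j+1}$ dominates $x_j$ with margin $|x_{j+1}-x_j|$. Any other point $x_j+\vartheta t_j$ is dominated by a nearest node with margin at least $LD\min\{\vartheta,1-\vartheta\}$, which is at least its distance to that node. So (2) fails everywhere when $\varepsilon<1$. ∎

A cycle traversed infinitely often violates (4). Hence the Ekeland property implies (A3).

## 4 Variational Principles for Variable Weights

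In this section we write $y=(u,h)\in\mathbb R^{m-1}\times\mathbb R$, take $k^0=(0,1)$, and consider half-spaces
$$C(y)=\{(v,w)\mid w\ge\langle p(y),v\rangle\}.\tag{5}$$
Thus the decision maker uses a weighted sum whose weights depend on the outcome. Assumption (A1) means that $p$ is locally bounded. With the one-form $\alpha=dh-\sum_ip_i\,du_i$, we have $\tau(y,z)=\alpha_y(z-y)$.

**Lemma 4.1.** *Let $\gamma$ be a piecewise $C^1$ path on a compact interval. Suppose that $p$ is continuous along $\gamma$ and that $\alpha(\dot\gamma)\ge c>0$. Then every sufficiently fine subdivision of $\gamma$ containing the break points is a chain, and its total margin tends to $\int_\gamma\alpha$ as the mesh tends to zero.*

*Proof.* On each $C^1$ piece, $\tau(\gamma(t),\gamma(t'))=(t'-t)\bigl(\alpha(\dot\gamma(t))+o(1)\bigr)$ uniformly as $t'-t\downarrow0$. ∎

We first consider weights generated by a utility.

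**(A4)** $U:Y\to\mathbb R$ is continuous and quasiconvex, and each $U(u,\cdot)$ is an increasing bijection of $\mathbb R$. On $\{U\ne0\}$, the function $U$ is $C^1$ with $\partial_hU>0$. The map $p=-\nabla_uU/\partial_hU$ extends continuously to $Y$.

As in [10, 11], $U$ satisfies the *KŁ inequality* if for every bounded $S$ there are $r>0$ and $\varphi\in C([0,r))\cap C^1((0,r))$ with
$$\varphi'(U(y))\,|\nabla U(y)|\ge1\qquad(y\in S,\ 0<U(y)<r).$$
The integral test for this inequality in the next proof is the talweg criterion of [11].

**Theorem 4.2.** *Let (A4) hold. Then the ordering (5) is acyclic. It has the Ekeland property if and only if $U$ satisfies the KŁ inequality.*

*Proof.* Define $G$ by $U(u,G(u,s))=s$. It is continuous, and it is concave in $u$ by quasiconvexity. For $s\ne0$ it is $C^1$, with $\nabla_uG=p(u,G)$ and $\partial_sG=1/\partial_hU$. By continuity, $p(u,G(u,s))$ is a supergradient of $G(\cdot,s)$ also for $s=0$. Therefore, for $z=(u',h')$,
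$$\tau(y,z)\le G(u',U(z))-G(u',U(y)).\tag{6}$$
In particular, $y\prec z$ implies $U(y)<U(z)$, which proves acyclicity.

For a closed ball $D\subset\mathbb R^{m-1}$, put $\sigma_D(s)=\max_{u\in D}\partial_sG(u,s)$. This function is continuous for $s\ne0$. Since $|\nabla U|=\sqrt{1+|p|^2}\,\partial_hU$, the KŁ inequality is equivalent to
$$\int_0^1\sigma_D(s)\,ds<\infty\quad\text{for every }D.\tag{7}$$
In one direction take $\varphi'=\sigma_D$. In the other, $\sigma_D$ is bounded near $0$ by a constant multiple of $\varphi'$.

Assume (7), and let $y_0\succ y_1\succ\cdots$ be a bounded sequence lying over $D$. The values $s_j=U(y_j)$ decrease strictly. Either they are all positive, or they eventually lie in a compact subset of $(-\infty,0)$. In both cases, (6) gives $\tau(y_{j+1},y_j)\le\int_{s_{j+1}}^{s_j}\sigma_D$ for large $j$, and (4) follows.

Suppose that (7) fails for $D$. On each interval $I_j=[1/(j+1),1/j]$, choose a piecewise linear $u:I_j\to D$, equal to the centre of $D$ at both ends, such that
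$$\int_{I_j}\partial_sG(u(s),s)\,ds\ge\frac12\int_{I_j}\sigma_D .$$
By uniform continuity a step function achieves the factor $3/4$, and its jumps can be replaced by short linear pieces. The path $\gamma(s)=(u(s),G(u(s),s))$, $0<s\le1$, is bounded and satisfies $\alpha(\dot\gamma)=\partial_sG>0$. Applying Lemma 4.1 on each $I_j$ gives a sequence violating (4). Theorem 3.2 completes the proof. ∎

The KŁ inequality can fail for convex functions [11]. The following example shows that it can fail under (A4).

**Example 4.3.** Let $m=2$. For $0<t<1$, let
$$w(t,u)=1+2\sum_{k\ge1}(1-t)^k\cos k(u-t^{-4})$$
be a rotating Poisson kernel, and put $w=1$ for all other $t$. Then $w>0$, and $\max_uw(t,u)\ge1/t$ for $0<t<1$. The function $t^5(1-t)^k$ is unimodal on $[0,1]$ with maximum $O(k^{-5})$. Integration by parts therefore gives
$$\int_{s_1}^{s_2}(1-t)^ke^{-ikt^{-4}}dt=O(k^{-6})$$
uniformly in $s_1,s_2\in[0,1]$. Hence $G(u,s)=-Mu^2+\int_0^sw(t,u)\,dt$ is continuous together with its first two $u$-derivatives, and it is concave in $u$ for large $M$. Its inverse $U$ in the variable $s$ satisfies (A4) and violates (7). Thus continuous acyclic weights need not have the Ekeland property.

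We now drop (A4) and turn to definable weights. Put $X_i=\partial_{u_i}+p_i\partial_h$. A piecewise $C^1$ path is *horizontal* if $\alpha(\dot\gamma)=0$. In an open set $W$, a *leaf* is a class of points joined by horizontal paths in $W$. The passage from acyclicity to integrability in the next lemma is classical in thermodynamics and consumer theory; see [16].

**Lemma 4.4.** *Let the ordering (5) be acyclic, and let $p$ be $C^3$ on an open set $W$.*

1. *If $z,z'$ lie on one leaf and $t>0$, there is a chain from $z$ to $z'+tk^0$.*
2. *The leaves form a foliation. Each leaf is closed in $W$ and meets each vertical line at most once.*
3. *Let $J\subset W$ be an open subset of a vertical line. The union $W_J$ of the leaves meeting $J$ is open. Let $s(z)$ be the height at which the leaf of $z\in W_J$ meets $J$. Then $s$ is $C^2$, and $\lambda=1/\partial_hs$ is positive and satisfies*
$$\alpha=\lambda\,ds,\qquad\lambda|_J=1,\qquad X_i\log\lambda=\partial_hp_i.$$

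*Proof.* 1. Keep the $u$-component of a horizontal path from $z$ to $z'$, and solve $\dot h=\langle p(u,h),\dot u\rangle+\eta$ starting at $z$. For small $\eta>0$, the solution stays in $W$ and ends vertically below $z'+tk^0$. Apply Lemma 4.1 and append a vertical step.

2. If a leaf met a vertical line twice, assertion 1 would give a chain from the upper point to itself. The brackets $[X_i,X_j]$ are vertical. If one were nonzero somewhere, the horizontal lift of a small square would join two distinct points of a vertical line. So the brackets vanish, and Frobenius' theorem gives a foliation. Choose foliation boxes whose plaques are graphs over a ball. All plaques of such a box meet its central vertical line, so a leaf contains at most one of them. Hence leaves are closed in $W$.

3. Join $z\in W_J$ to $J$ by a horizontal path. For a point near $z$, first move horizontally to the vertical line through $z$, along a straight segment in $u$. Then follow the horizontal lift of the $u$-component of the chosen path. This leads to $J$. By smooth dependence for differential equations, $W_J$ is open, $s$ is $C^2$, and $\partial_hs>0$. We have $X_is=0$, so $\alpha=\lambda\,ds$. Differentiating $X_is=0$ with respect to $h$ gives $X_i(\partial_hs)=-(\partial_hp_i)\,\partial_hs$, which is the last identity. ∎

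The proof of the next theorem adapts the talweg method of D'Acunto and Kurdyka [12], with a barrier in the manner of Khovanskii [15]. The factor $\lambda$ need not be definable. What we use is that its logarithmic derivative along the leaves is definable.

**Theorem 4.5.** *Let $p$ be definable and locally bounded. The following are equivalent for the ordering (5).*

1. *It is acyclic.*
2. *For every bounded $S$, the total margins of the chains in $S$ are bounded.*
3. *It has the Ekeland property.*

*Proof.* By Theorem 3.2, assertion 2 implies 3, and 3 implies 1. Assume 1 and fix $S$.

*Step 1: data independent of the chain.* Let $T$ bound $|\tau|$ on $S\times S$, and let $Q$ be an open ball containing the $(T+1)$-neighbourhood of $S$. By (O2), $p$ is $C^3$ outside a closed definable set $Z$ with $\dim Z<m$. Put $W=Q\setminus Z$, and choose a definable $C^2$ function $\phi\ge0$ with $\{\phi>0\}=W$. For $\eta>0$ and $\theta\in\mathbb R^{m-1}$, define
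$$\beta_\eta=\frac{\eta}{\phi-\eta}\ \text{ on }\{\phi>\eta\},\qquad
\Gamma_{\eta,\theta}=\{z\mid\phi(z)>\eta,\ X_i\beta_\eta(z)-\partial_hp_i(z)=\theta_i\text{ for all }i\}.$$
This is a definable family. By (O4), its members of dimension at most one have length at most some $M$. For fixed $\eta$, the sets $\Gamma_{\eta,\theta}$ are the fibres of a definable map into $\mathbb R^{m-1}$. By (O3), we can choose $\theta=\theta(\eta)$ with $|\theta|\operatorname{diam}Q\le1$ such that $\Gamma_\eta:=\Gamma_{\eta,\theta}$ has dimension at most one.

*Step 2: disjoint families of leaves.* Let $y_0\prec\dots\prec y_n$ be a chain in $S$ with margins $t_j=\tau(y_j,y_{j+1})$. Since $p$ is locally bounded, every point $z$ sufficiently close to the segment
$$\{y_{j+1}-tk^0\mid t_j/4\le t\le3t_j/4\}$$
satisfies $y_j\prec z\prec y_{j+1}$. By (O3), the vertical lines that meet $Z$ in a finite set are dense. We can therefore choose a subset $J_j\subset W$ of one vertical line, open in that line and of measure $t_j/2$, such that $y_j\prec z\prec y_{j+1}$ for all $z\in J_j$.

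The sets $W_j:=W_{J_j}$ are pairwise disjoint. Otherwise one leaf contains $z_i\in J_i$ and $z_j\in J_j$ with $i<j$. For small $t>0$ we have $z_i+tk^0\in J_i$. Lemma 4.4 gives a chain from $z_j$ to $z_i+tk^0$. It continues through $y_{i+1},\dots,y_j$ back to $z_j$, which is a cycle.

*Step 3: transport to $\Gamma_\eta$.* Fix $j$, and take $s$ and $\lambda$ on $W_j$ from Lemma 4.4. Let $z\in J_j$ satisfy $\phi(z)\ge2\eta$, and let $\mathcal L$ be its leaf. The set $\mathcal L\cap\{\phi\ge\eta\}$ is compact, and $\beta_\eta\to\infty$ as $\phi\downarrow\eta$. Hence
$$F=\log\lambda-\beta_\eta+\langle\theta,u\rangle$$
attains a maximum over $\mathcal L\cap\{\phi>\eta\}$ at some point $z^*$. The equations $X_iF(z^*)=0$ say that $z^*\in\Gamma_\eta$. Since $\lambda(z)=1$ and $\beta_\eta(z)\le1$, the inequality $F(z^*)\ge F(z)$ gives $\lambda(z^*)\ge e^{-2}$.

Thus $s$ maps $\Gamma_\eta\cap W_j\cap\{\lambda\ge e^{-2}\}$ onto a set containing the heights of all these points $z$. There we have $|ds|\le e^2|\alpha|$. The one-dimensional area inequality yields
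$$\operatorname{meas}\bigl(J_j\cap\{\phi\ge2\eta\}\bigr)\le e^2\int_{\Gamma_\eta\cap W_j}|\alpha|.$$
Sum over $j$, use the disjointness of the $W_j$, and let $\eta\downarrow0$. We obtain
$$\sum_jt_j\le2e^2M\sup_Q\sqrt{1+|p|^2}.$$
This bound does not depend on the chain. ∎

**Corollary 4.6.** *Let $C$ satisfy (A1), and let (A2) hold. Suppose that $C(y)\subset H(y)$ for all $y$, where $H$ is an acyclic ordering of the form (5) with definable, locally bounded weights. Then $\varepsilon$-Ekeland points for $C$ exist for every $\varepsilon>0$. There are also points $\bar x$ satisfying the hypothesis of Theorem 3.2(2).*

*Proof.* Every $C$-chain is an $H$-chain with margins at least as large. So the total margins of $C$-chains in bounded sets are bounded, and Theorem 3.2 applies. For the last assertion, take a chain in $f(X)$ whose total margin is within $\varepsilon$ of the supremum, and let $f(\bar x)$ be its first point. ∎

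## 5 A Variational Principle for Definable Problems

We return to arbitrary convex cones, including the pointed cones of [1]. The argument below is close to the estimates for tame moving sets in [13].

**Theorem 5.1.** *Let (A1)–(A3) hold. Suppose that $X$ is a closed definable subset of $\mathbb R^n$ with the Euclidean metric, and that $C$ and $f$ are definable. Then there is an $\varepsilon$-Ekeland point for every $\varepsilon>0$.*

*Proof.* For large $t$, the set $X_t=\{x\in X\mid|x|\le t\}$ is nonempty and compact. For $z\in f(X)$, put
$$\Lambda(t,z)=\sup_{x\in X_t}\tau(f(x),z).$$
This function is definable, bounded and nondecreasing in $t$. By (3), it is $L$-Lipschitz in $z$. We claim that, for all sufficiently large $t$,
$$\limsup_{t'\to t}\frac{|\Lambda(t',z)-\Lambda(t,z)|}{|t'-t|}\le\sqrt\varepsilon\qquad\text{for every }z\in f(X).\tag{8}$$
Otherwise, by (O1) and definable choice, there is a definable curve $z(t)$ violating (8) for all large $t$. Both $z(t)$ and $\gamma(t)=\Lambda(t,z(t))$ are bounded and definable. Moreover,
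$$|\Lambda(t',z(t))-\Lambda(t,z(t))|\le|\gamma(t')-\gamma(t)|+L|z(t')-z(t)|.$$
So the upper limit in (8) is at most $|\gamma'(t)|+L|z'(t)|$, which tends to zero by (O1). This contradiction proves the claim.

By (8), all functions $\Lambda(\cdot,z)$ are $\sqrt\varepsilon$-Lipschitz on one half-line $[t_0,\infty)$. The functions $\Lambda(t,\cdot)$ are equi-Lipschitz on a bounded set and increase with $t$, so they converge uniformly. Choose $t\ge t_0$ such that $\Lambda(t',z)-\Lambda(t,z)\le\varepsilon$ for all $t'\ge t$ and all $z$.

By Lemma 3.1, there is a weakly nondominated solution $x_\varepsilon$ of the problem on $X_t$. Then $\Lambda(t,f(x_\varepsilon))=0$, so (1) and (2) hold for $x\in X_t$. For $x\in X\setminus X_t$,
$$\tau(f(x),f(x_\varepsilon))\le\Lambda(|x|,f(x_\varepsilon))\le\min\{\varepsilon,\sqrt\varepsilon(|x|-t)\}\le\min\{\varepsilon,\sqrt\varepsilon|x-x_\varepsilon|\}.\qquad∎$$

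## 6 A Semialgebraic Ordering without the Ekeland Property

We want infinitely many barriers that prevent cycles, placed at the zeros of $\sin(1/\psi)$, where $\psi$ is a height variable. This function is not definable, so we let a semialgebraic differential equation compute it. Dividing such a computation into stages by a clock is an idea from analog computation; see [19].

In $\mathbb R^n\times\mathbb R$, put $e=(0,1)$ and $K'=\{(q,\psi)\mid\psi\ge2|q|\}$. A *rise* is a step by a nonzero vector of $K'$.

**Lemma 6.1.** *Let $n\ge4$ and $r\ge1$. There is a bounded, Lipschitz, semialgebraic $C^r$ vector field $V$ on $\mathbb R^n\times\mathbb R$ with the following properties.*

1. *No closed path consists of finitely many forward orbit arcs of $V$ and rises, with at least one rise.*
2. *There are points $P_i$ and numbers $\theta_i>0$ with $\sum\theta_i=\infty$ such that a forward orbit arc, possibly trivial, leads from $P_{i+1}$ to $P_i-\theta_ie$. All these points and arcs lie in one bounded set.*

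*Proof.* It suffices to treat $n=4$, since further coordinates can be left constant and ignored. Write $q=(c,\zeta)\in\mathbb C^2$ and $c=se^{i\vartheta}$ with $s=|c|$.

*Step 1: the vector field.* Put
$$b(\vartheta)=(\cos\vartheta-\tfrac12)_+^{r+1},\qquad\tilde b(\vartheta)=b(\vartheta+\pi).$$
Let $a(\vartheta)\in[0,1]$ be a piecewise polynomial $C^{r+1}$ function of $\cos\vartheta$ that equals $1$ for $\cos\vartheta\ge1/2$ and $0$ for $\cos\vartheta\le-1/2$. Consider the region
$$R=\{1<s<4,\ |\zeta|<2,\ 0<\psi<\psi_0\},$$
where $\psi_0\le1/10$ will be chosen small. On $R$, define $V_0$ by
$$\begin{aligned}
\dot\vartheta&=1,&\dot s&=2b\psi^4\operatorname{Im}\zeta,\\
\dot\psi&=-b\psi^4(\operatorname{Im}\zeta)^2,\qquad&\dot\zeta&=i\Bigl(\frac{a'}{\psi}-\frac{a\dot\psi}{\psi^2}\Bigr)\zeta-\tilde b\,(\zeta-1).
\end{aligned}$$
In Cartesian coordinates this field is semialgebraic. Put $V=0$ outside $R$, and on $R$ put
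$$V=\bigl[(s^2-1)(16-s^2)(4-|\zeta|^2)\,\psi(\psi_0-\psi)\bigr]^N\,V_0.$$
For a large integer $N$, the field $V$ is $C^r$ with compact support. Its nonconstant orbits stay in $R$ and are orbits of $V_0$ after a change of time. Dots will refer to $V_0$.

Put $\omega=e^{-ia/\psi}\zeta$. Since $a=0$ wherever $\tilde b\ne0$, we have
$$\dot\omega=-\tilde b\,(\omega-1).\tag{9}$$

*Step 2: proof of assertion 1.* The function $\tilde b-b$ has mean zero, so there is a periodic $\nu(\vartheta)\ge1$ with $\nu'=(\tilde b-b)\nu$. By (9), $\Delta=\nu|\omega-1|$ satisfies $\dot\Delta=-b\Delta$.

On $R$, the function $\Delta$ is bounded, and $E=\psi^3\Delta$ has local Lipschitz constant $O(\psi_0)$. Any two points of $R$ can be joined in $R$ by a path whose length is at most a fixed multiple of their distance. Thus, for small $\psi_0$, $E$ is $\frac1{10}$-Lipschitz and $E\le\psi/2$ on $R$. Extend $E$ to $\mathbb R^5$ with the same Lipschitz constant, and put $\Psi=\psi-E$.

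In a rise with height increment $\delta$, the function $\Psi$ increases by at least $0.85\,\delta$, while $s$ changes by at most $\delta/2$. So $\Psi$, $\Psi+s$ and $\Psi-s$ all increase strictly in every rise.

On $R$ we have $\Psi\ge\psi/2$, and we put $\sigma=\sin(1/\Psi)$. Where $b>0$, we have $\zeta=e^{i/\psi}\omega$, and therefore
$$|\operatorname{Im}\zeta-\sigma|\le|\omega-1|+\Bigl|\frac1\Psi-\frac1\psi\Bigr|\le\Delta+2\psi\Delta\le2\Delta .$$
It follows that $(\operatorname{Im}\zeta)^2\le\sigma^2+6\Delta$ there. Since $\dot\psi\le0$, we also have $\dot E\le-b\psi^3\Delta$. Using $1/\psi\ge10$, we obtain, throughout $R$,
$$\dot\Psi\ge b\psi^4(4\Delta-\sigma^2),\qquad|\dot s-2b\psi^4\sigma|\le4b\psi^4\Delta.\tag{10}$$

In particular, $\dot\Psi\ge-\sin^2(1/\Psi)$. By Gronwall's inequality, no forward orbit leaves a set $\{\Psi\ge1/(j\pi)\}$, $j\ge1$. No rise leaves it either.

Suppose that a closed path as in assertion 1 exists. It contains a nonconstant orbit arc, and hence a point of $R$. By the preceding paragraph, the whole path lies in one band
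$$\frac1{(j+1)\pi}\le\Psi<\frac1{j\pi}.$$
In this band $(-1)^j\sigma=|\sigma|$, and (10) gives
$$\dot\Psi+(-1)^j\dot s\ge b\psi^4(2|\sigma|-\sigma^2)\ge0.$$
Thus $\Psi+(-1)^js$ is nondecreasing along the orbit arcs and increases strictly in the rises. This is impossible on a closed path.

*Step 3: proof of assertion 2.* By (9), the set $\{\omega=1\}$ is invariant. On it,
$$\dot\psi=-b\psi^4\sin^2(1/\psi),\qquad\dot s=2b\psi^4\sin(1/\psi).$$
Let $P(s,\psi)$ be the point with $\vartheta=\pi$, $\zeta=1$ and the given $s,\psi$. It lies on $\{\omega=1\}$. Put $\psi_j=1/((j+\frac12)\pi)$ for large $j$.

During one revolution of $\vartheta$ starting at height $\psi_j$, the quantity $1/\psi$ changes by $O(\psi_j^2)$. Hence $(-1)^j\sin(1/\psi)\ge1/2$ throughout the revolution. For $3/2\le s\le7/2$, the revolution leads from $P(s,\psi_j)$ to
$$P\bigl(s+(-1)^j\ell_j,\ \psi_j-t_j\bigr),$$
where $t_j$ and $\ell_j$ do not depend on $s$, and $0<\ell_j\le4t_j\to0$.

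We construct the $P_i$ backwards, starting at $P(3,\psi_j)$ with $j$ large and even. At height $\psi_j$, pass repeatedly from $P(s,\psi_j)$ to $P(s-(-1)^j\ell_j,\psi_j)$, with $\theta_i=t_j$. Stop when $s\le2$ if $j$ is even, and when $s\ge3$ if $j$ is odd. Then pass to $P(s,\psi_{j+1})$, with $\theta_i=\psi_j-\psi_{j+1}$ and a trivial arc, and continue at the new height. Each height requires at least $1/\ell_j$ revolutions, and so contributes at least $1/4$ to $\sum\theta_i$. All points and arcs lie in $R$. ∎

Domination is defined by straight rays, not by orbits. To pass from one to the other, we add a rotation in two further variables. Every straight step along this rotation raises a convex function, and the gain absorbs the difference between a ray and an orbit.

**Theorem 6.2.** *Let $m\ge7$, $r\ge1$ and $k^0=(1,\dots,1)$. There is a semialgebraic $C^r$ map $g:\mathbb R^m\to\mathbb R^m$ such that*
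$$C(y)=\mathbb R^m_++\mathbb R_+\,g(y)$$
*has the following properties.*

1. *Every $C(y)$ is pointed, and (A1) holds.*
2. *The relation $z\in y+(C(y)\setminus\{0\})$ has no cycles. In particular, (A3) holds.*
3. *There is a bounded continuous $f:\mathbb R\to\mathbb R^m$ that has $\varepsilon k^0$-nondominated solutions for every $\varepsilon>0$, but no point satisfies (2) for any $\varepsilon\in(0,1)$.*

*Proof.* Put $n=m-3$. Choose linear coordinates $y=(u,q,h)\in\mathbb R^2\times\mathbb R^n\times\mathbb R$ in which $k^0=(0,0,1)$ and the orthant becomes a cone
$$K\subset\{h\ge3|(u,q)|\}.$$
For this, let $h$ be the mean of the original coordinates and scale down the remaining directions. Put
$$\rho(u)=\sqrt{1+|u|^2},\qquad\Pi(y)=(q,\,h+\rho(u)).$$
Let $\chi(u)\in[0,1]$ be a semialgebraic $C^r$ function that equals $1$ on the unit circle and vanishes outside $\{1/2\le|u|\le2\}$. Let $u^\perp$ denote $u$ rotated by a right angle. With $V$ from Lemma 6.1 and a small $\delta\in(0,1)$, define
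$$g(y)=\chi(u)\bigl(u^\perp,\ \delta V(\Pi y)\bigr)+(1-\chi(u))\,k^0.$$

1. Assume $\delta\sup|V|\le1$. The last component of $-g$ is at most $2\chi-1$, while its $u$-component has norm at least $\chi/2$. Hence $-g\notin K$, and $K+\mathbb R_+g$ is a pointed polyhedral cone. It contains $K$, so (A1) holds.

2. Since $\rho$ is $1$-Lipschitz, $\Pi$ maps every step by a nonzero vector of $K$ to a rise.

Consider a step $z=y+\lambda g(y)$ with $\lambda>0$. If $\chi(u)=0$, it is vertical and maps to a rise. Otherwise put $t=\lambda\chi(u)$. Then
$$\Pi z=\Pi y+\delta tV(\Pi y)+\mu e,\qquad\mu\ge\rho(u+tu^\perp)-\rho(u)\ge c_1\min\{t,t^2\},$$
with an absolute constant $c_1>0$. Let $\Phi$ be the flow of $V$. Since $V$ is bounded and Lipschitz,
$$|\Phi_{\delta t}(\Pi y)-\Pi y-\delta tV(\Pi y)|\le c_2\delta\min\{t,t^2\},$$
where $c_2$ depends only on $V$. The cone $K'$ contains the ball of radius $1/3$ about $e$. So, for $\delta\le c_1/(3c_2)$,
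$$\Pi z\in\Phi_{\delta t}(\Pi y)+(K'\setminus\{0\}).$$
Every step from $y$ to a point of $y+(C(y)\setminus\{0\})$ is a step along $g(y)$ followed by a step in $K$, and at least one of these is nonzero. A cycle would therefore map to a closed path excluded by Lemma 6.1(1).

3. The cylinder $\{|u|=1\}$ is invariant under the flow of $g$, and on it $\Pi$ maps this flow to the flow of $\delta V$. We can thus lift the points of Lemma 6.1(2) successively to points $z_i$ of the cylinder, with an orbit arc of $g$ from $z_{i+1}$ to $z_i-\theta_ik^0$. These arcs lie in a bounded set.

Starting at $z_{i+1}$, approximate the arc by an Euler polygon with steps
$$y\mapsto y+\lambda\,(g(y)+\eta k^0),\qquad\lambda,\eta>0.$$
Each step has margin at least $\lambda\eta$, so the polygon is a chain. For small $\lambda$ and $\eta$, it stays within distance $1$ of the arc and ends arbitrarily close to $z_i-\theta_ik^0$. Since all cones contain $K$, we can append a step to $z_i$ with margin at least $\theta_i/2$.

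Joining these chains gives a bounded sequence that violates (4). Theorem 3.2(1) provides $f$, and Lemma 3.1 provides the approximate solutions. ∎

By Theorem 5.1, the objective in Theorem 6.2 is not definable. By Corollary 4.6, the ordering cannot be enlarged to an acyclic ordering with locally bounded definable weights. We have not determined the least dimension in which such an example exists, nor whether $g$ can be polynomial.

## 7 Applications

The first application is a necessary condition of the kind sought in [1, Section 6]. It uses the weights at the Ekeland point itself.

**Corollary 7.1.** *Let the ordering (5) be acyclic, with $p$ continuous and definable. Let $X$ be a Banach space, and let $f:X\to\mathbb R^m$ be bounded, continuous and Gâteaux differentiable. For every $\varepsilon>0$ there is a weakly $\varepsilon k^0$-nondominated solution $x_\varepsilon$ such that*
$$\bigl|\alpha_{f(x_\varepsilon)}\bigl(df(x_\varepsilon,v)\bigr)\bigr|\le\sqrt\varepsilon\,\|v\|\qquad(v\in X).$$

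*Proof.* Take an $\varepsilon$-Ekeland point from Theorem 4.5. Condition (2) says that
$$\alpha_{f(x)}\bigl(f(x_\varepsilon)-f(x)\bigr)\le\sqrt\varepsilon\,\|x-x_\varepsilon\|.$$
Put $x=x_\varepsilon\pm tv$, divide by $t$, and let $t\downarrow0$. ∎

The second application is a version of Kurdyka's theorem for the class (A4). It requires definability only of the direction of the gradient.

**Corollary 7.2.** *Let $U$ satisfy (A4), and suppose that the extended map $p=-\nabla_uU/\partial_hU$ is definable. Then $U$ satisfies the KŁ inequality, whether or not $U$ is definable.*

*Proof.* The ordering (5) is acyclic by Theorem 4.2, so it has the Ekeland property by Theorem 4.5. The equivalence in Theorem 4.2 gives the assertion. ∎
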